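\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\veps{\varepsilon}
\def\vt{\vartheta}
\def\cF{\mathcal F}
\def\cX{\mathcal X}
\def\cQ{\mathcal Q}
\def\cB{\mathcal B}
\def\Ex{\mathbb E}
\def\one{\mathbf 1}

\title{Outliers Are Free in Facility Location: An Optimal Approximation Algorithm for Robust Facility Location Using Iterative Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the metric facility location problem with outliers (FLPO), in which at most $z$ clients may be left unserved. Let $\alpha=1.4630\ldots$ be the root of $\alpha=1+2e^{-\alpha}$. Even without outliers, no ratio below $\alpha$ is possible unless ${\rm P}={\rm NP}$. We give a randomized $(\alpha+\veps)$-approximation algorithm for FLPO that never exceeds the outlier budget. Hence outliers do not change the approximation threshold of facility location. The best previous ratio was $1.5186\ldots$. The same guarantee holds when each outlier also pays a penalty and a fixed number of client groups have separate outlier budgets. The proof has two parts. The first is a potential function for iterative rounding that is tight for fully served clients and remains valid for partially served ones. The second shows that a constant expected number of additional facilities makes the number of served clients concentrate.
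\end{abstract}

\section{Introduction}

The uncapacitated facility location problem (FLP) is a basic model of center-based clustering. We pay for each open facility and for the distance from each client to its nearest open facility. A few remote clients can dominate this objective, and so Charikar et al.\ \cite{ckmn} introduced two robust versions. In the penalty version (FLPP) any client may be discarded at a price. In the outlier version (FLPO) a given number of clients may be discarded. The following problem contains both.

\begin{definition}[Robust Facility Location Problem]
We are given a set $\cX$ of $n$ clients, a set $\cF$ of facilities, a metric $d$ on $\cX\cup\cF$, opening costs $f_i\ge0$, penalties $p_j\ge0$, possibly overlapping groups $\cX_1,\dots,\cX_r\subseteq\cX$, and integers $z_1,\dots,z_r\ge0$. We seek $S\subseteq\cF$ and $P\subseteq\cX$, with $|P\cap\cX_\ell|\le z_\ell$ for all $\ell$, that minimize
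\[
\sum_{i\in S}f_i+\sum_{j\notin P}d(j,S)+\sum_{j\in P}p_j .
\]
FLPO is the case $r=1$, $\cX_1=\cX$, $p=0$. FLPP is the case without budgets.
\end{definition}

Guha and Khuller \cite{gk} proved that FLP is hard to approximate below the root $\alpha\approx1.463$ of $\alpha=1+2e^{-\alpha}$. Sviridenko observed that the assumption ${\rm P}\ne{\rm NP}$ suffices for this (see \cite{vygen}). The best upper bound was $1.488$ \cite{li} until recently. Byrka et al.\ \cite{bgh} introduced an iterative randomized rounding framework, and a preprint of OpenAI \cite{oai} refined it into an optimal algorithm for $k$-median. This implies the ratio $\alpha+\veps$ for FLP (see \cite{bgh2}). Hajiaghayi, Mahdian and Mirrokni \cite{hmm} then removed the $\veps$.

For FLPO, Charikar et al.\ \cite{ckmn} obtained the ratio $3$ and Jain et al.\ \cite{jmmsv} the ratio $2$. A recent preprint of Luo \cite{luo} reaches $571/376=1.5186\ldots$. With $r$ groups, an $O(\log r)$-approximation is known \cite{iv}. Wang et al.\ \cite{wmwxz} showed that local search has the same ratios for $k$-median and $k$-means with and without penalties, and also with outliers if the budget may be exceeded. They named robust FLP as the next problem to consider. Local search with bounded swaps has an unbounded locality gap for FLPO \cite{fkrs}, so we use LP rounding instead. Table~\ref{tab} summarizes the ratios.

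\begin{table}[h]
\centering\small
\caption{Approximation ratios for (robust) facility location.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l|c|c|c|}
\hline
Techniques and reference & FLP & FLPP & FLPO\\ \hline
Primal-dual \cite{jv,ckmn} & $3$ & $3$ & $3$\\ \hline
Dual fitting \cite{jmmsv} & $1.61$ & $2$ & $2$\\ \hline
LP rounding and dual fitting \cite{li,qk} & $1.488$ & $1.488$ & \\ \hline
Iterative rounding \cite{oai,hmm} & $\alpha$ & & \\ \hline
Transfer framework \cite{luo} & & & $1.5187$\\ \hline
This paper & $\alpha+\veps$ & $\alpha+\veps$ & $\alpha+\veps$\\ \hline
Lower bound \cite{gk} & $\alpha$ & $\alpha$ & $\alpha$\\ \hline
\end{tabular}
\end{table}

Two obstacles separate FLPO from FLP. First, an algorithm for FLP or FLPP may lose the factor $\alpha$ on every term, whereas FLPO allows no loss on the number of outliers. Second, the right number of outliers in expectation is not enough. In iterative rounding, a single random step can decide whether a large fraction of the clients is served.

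\subsection{Our techniques}

We work in the framework of \cite{bgh}. A random facility is opened, and fractional opening near it is deleted, so that the expected opening of each facility is preserved. From \cite{oai} we take two further ideas. The deletions taper off with distance, and a client keeps track of its cheaper facilities after one of its facilities opens. Our proofs are self-contained.

For the first obstacle, each client keeps a \emph{backup measure} on the open facilities and on a symbol $\bot$ that stands for being an outlier. When the client has fractional opening $Y$ left, this measure has total weight $e^{-Y}(1-Y^2/2)$. Part of each increase goes to the newly opened facility, and the rest is a multiple of the old measure. We choose the split so that the weight of $\bot$ is exactly a martingale. As with the adapted clusters of \cite{wmwxz}, the outlier part never enters a triangle inequality.

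For the second obstacle, we add \emph{extra openings} that delete nothing. A facility gets them at a rate proportional to its influence on the partially served clients. Their expected number is constant, yet they pre-empt almost all influential steps. Forced openings are used in \cite{bgh,oai} for the related purpose of controlling the number of facilities.

\subsection{Our contributions}

\begin{theorem}\label{main}
For every fixed $r$ and $\veps>0$, there is a randomized polynomial-time algorithm for the robust facility location problem that always returns a feasible solution. With probability at least $1-2^{-n}$ its cost is at most $(\alpha+\veps){\rm OPT}$.
\end{theorem}

FLP is the case $z=0$ of FLPO. Thus $\alpha$ is the infimum of the ratios achievable for FLPO in randomized polynomial time, unless ${\rm NP}\subseteq{\rm BPP}$. The case without outliers and penalties is due to \cite{oai,hmm}. The degree of our polynomial depends on $r$ and $\veps$, and it is large.

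\subsection{Outline of the paper}

Section~2 gives the relaxation and some scalar estimates. Section~3 presents the rounding algorithm and its analysis. Section~4 proves Theorem~\ref{main}, and Section~5 concludes.

\section{Preliminaries}

\subsection{The models}

Write $x^+=\max\{x,0\}$ and $m_\ell=|\cX_\ell|-z_\ell$. The natural relaxation is
\begin{equation}\label{lp}
\begin{gathered}
\min\ \sum_if_iy_i+\sum_{i,j}d(i,j)x_{ij}+\sum_jp_j(1-q_j)\\
\text{s.t.}\quad 0\le x_{ij}\le y_i\le1,\qquad q_j=\sum_ix_{ij}\le1,\qquad \sum_{j\in\cX_\ell}q_j\ge m_\ell .
\end{gathered}
\end{equation}
As usual, we split facilities into co-located copies so that $x_{ij}\in\{0,y_i\}$. A \emph{fractional solution} is then a vector $y^*\in[0,1]^\cF$ together with sets $F_j\subseteq\cF$ such that $q_j=y^*(F_j)\le1$. Put $C_j=\sum_{i\in F_j}y^*_id(i,j)$.

In Section~3 we assume that all distances are positive, including $d(i,i)$. This is arranged by adding the same small number to every distance, which preserves all triangle inequalities.

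\subsection{Some technical lemmas}

For $0\le x\le\sqrt2$ define
\[
c(x)=e^{-x}(1-x^2/2),\qquad g(x)=1+2e^{-x}-3c(x)=1-c(x)+x^2e^{-x},\qquad a(x)=g(x)/x,
\]
with $a(0)=1$. We have $-c'(x)=c(x)+xe^{-x}$ and $c''(x)=e^{-x}(2x-x^2/2)$. So $c$ is convex and decreases from $1$ to $0$, and $|c'|\le1$. The function $c''$ is concave, because $c''''(x)=e^{-x}(4x-5-x^2/2)<0$. Its maximum is $c''(3-\sqrt5)<0.576$.

In this subsection we fix $0<k\le Y\le\sqrt2$ and use the following notation:
\begin{gather*}
Y'=Y-k,\quad t=e^{-Y},\quad \mu=Yt,\quad \chi=1-Y^2/2,\quad c=c(Y),\\
h=Y(c+\mu)-\mu=tY^2(1-Y/2),\qquad B=g(Y)-\mu-2h,\qquad K=\min\{\mu,2B/3\},\\
\sigma=\frac{c(Y')-c}{k},\qquad E=\sigma-c-\mu,\qquad J=\frac{3Ek}{4Y},\\
\zeta_0=\frac{2t(e^k-1-k)}{k^2},\qquad \zeta_1=\frac{a(Y)-a(Y')+2E}{k},\qquad \beta=\zeta_0-\zeta_1 .
\end{gather*}
Later, $Y$ is the opening left to a client and $k$ is the part of it deleted in one step. The next three lemmas serve only the proof of Lemma~\ref{drift}.

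\begin{lemma}\label{basic}
\begin{itemize}
\item[{\rm(i)}] $\frac76\mu Y^2\le B\le\frac54\mu Y^2$ and $t\le\zeta_0\le t(1+k/2)$.
\item[{\rm(ii)}] $0.43\mu k\le E\le\min\{\mu k,\ 0.288k,\ \frac34tY^2\}$.
\item[{\rm(iii)}] $-t(2Y/3-Y^2/9)\le\beta\le0.78t$. In particular, $|\beta|\le0.78t$ and $\zeta_1>0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{mult}
For $d\ge0$ let $Z(d)=\zeta_1d+\beta^++(J/k)(1+d)$ and $\tilde Z(d)=Y(Z(d)+Z(1))/2$. Then $Z(d)\ge0$ and
\[
\tilde Z(d)-J(1+d)\le(\mu+E)(1+d)-\tfrac12\chi\mu d\,\one[d\le1].
\]
\end{lemma}

\begin{lemma}\label{far}
Let $0\le\lambda<1$ with $w=\lambda Y\le1$. Put $\omega=\lambda/(1-\lambda)$ and $Q=h\lambda\omega-(1-w)(E\omega-J)$. Let $\Gamma(\delta)=0$ if $Y\le1.2$, and $\Gamma(\delta)=\max_{0\le\theta\le0.18}(\theta\delta-\theta^2/0.18)$ if $Y>1.2$. Then $Q\ge0$, and for all $\delta\ge0$,
\begin{align}
B\lambda\delta-(2+\delta)Q&\le K\delta+\Gamma(\delta),\label{far0}\\
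B\lambda\delta-(2+\delta)\lambda\mu Y^2/2&\le K\delta+\Gamma(\delta).\label{far1}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{basic}]
Let $T(x)=e^x-1-x-x^2/2$. The ratio $T(x)/x^3$ is increasing and lies in $[\frac16,\frac14]$ for $0<x\le\sqrt2$. Part (i) follows from $B=t(T(Y)+Y^3)$ and $\zeta_0=t(1+2T(k)/k^2)$.

Square brackets denote divided differences. Recall that $\varphi[x_0,x_1,x_2]=\frac12\Ex\varphi''(X)$, where $X$ is a uniformly random convex combination of the three points. We have $E=k\,c[Y',Y,Y]$. Since $c''$ is concave and nonnegative, $E\ge kc''(Y)/3\ge0.43\mu k$. Also $E\le0.288k$. This gives $E\le\mu k$ for $Y\ge1$, where $\mu>0.343$. For $Y\le1$, the bound $E\le\mu k$ follows from $c''(x)\le2xe^{-x}\le2\mu$ on $[0,Y]$. Finally, $E$ increases with $k$, and at $k=Y$ it equals $t(Y^2/2+T(Y)/Y)\le\frac34tY^2$. This proves (ii).

Let $m(x)=xe^{-x}$. Then $2e^{-x}-2c(x)=xm(x)$ and $a(x)=m(x)-c[0,x]$. Hence
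\[
\beta=(xm)[Y',Y,Y]-a[Y',Y]=Y\,m[Y',Y,Y]+c[0,Y',Y].
\]
As $m''$ is increasing, $-t=m[0,Y,Y]\le m[Y',Y,Y]\le-t(1-Y/2)$. So $\beta\le0.288-t(Y-Y^2/2)$. The function $e^{-Y}(0.78+Y-Y^2/2)$ first increases and then decreases, and it exceeds $0.29$ at both ends of $[0,\sqrt2]$. Thus $\beta\le0.78t$. For the lower bound, $m[Y',Y]=t(1-Y'(e^k-1)/k)\le t(1-Y')$. Jensen's inequality and $e^{2Y/3}<3$ give
\[
c[0,Y',Y]\ge\tfrac12e^{-(Y+Y')/3}-\tfrac t2(1-Y')\ge\tfrac t2\big(e^{2Y/3}(1-Y'/3)-1+Y'\big)\ge t\,(Y/3+Y^2/9).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{mult}]
We have $Z\ge0$ because $\zeta_1>0$. The left-hand side equals
\[
Y\big(\zeta_1(1+d)/2+\beta^+\big)+\tfrac38E(3+d)-J(1+d).
\]
This is affine in $d$, and its slope is at most its value at $0$. So it suffices to check $d=0$ and $d=1$.

At $d=0$ the value is $Y(\zeta_0+|\beta|)/2+\frac98E-J$. By Lemma~\ref{basic}, it is at most $\mu+E$ provided that
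\[
\frac k4+\frac E\mu\Big(\frac18-\frac{3k}{4Y}\Big)\le0.11 .
\]
If $k\le Y/6$, this expression is at most $3k/8<0.09$. Otherwise it is at most $0.304k-0.228k^2<0.102$.

At $d=1$ the value is $Y(\zeta_0+(-\beta)^+)+\frac32E-2J$, and the claimed bound is $\mu(1.5+Y^2/4)+2E$. Since $2Y/3-Y^2/9\le0.31+Y^2/4$, it suffices that $k/2\le0.19+E/(2\mu)+2J/\mu$. The right-hand side is at least $0.19+0.215k+0.45k^2$, which exceeds $k/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{far}]
We first prove $Q\ge0$ and \eqref{far0}. Given $Q\ge0$, inequality \eqref{far0} holds whenever $B\lambda-Q\le K$. We use the identity $(1-w)\omega=\lambda(1+(1-Y)\omega)$.

\emph{Case 1: $Y\le1$.} Here $K=2B/3$ and $B\le2.5h$. Put $X=E/(tY^2)$. Then $X\le\min\{\frac34,k/Y\}$, and so $E\omega-J\le tY^2X(\omega-\frac34X)$. If $\lambda\le\frac23$, then $\omega\le2$ and
\[
(1-w)(E\omega-J)\le(1-w)tY^2\omega^2/3\le tY^2\lambda\omega(3-2Y)/3\le h\lambda\omega .
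\]
So $Q\ge0$, and $B\lambda\le K$. If $\lambda>\frac23$, then $1-w\le1-Y/2$ and $X(\omega-\frac34X)\le\frac34\omega-0.42$. Hence
\[
Q\ge h\big(0.42+(\lambda-\tfrac34)\omega\big)\ge h\big(0.42+3(\lambda-\tfrac34)\big)\ge2.5h(\lambda-\tfrac23)\ge B\lambda-K>0.
\]

In the other two cases $Y>1$. From $E\le0.288k$ we get $E\omega-J\le0.096Y\omega^2$, and so
\[
Q\ge\lambda\omega\big(h-0.096Y+0.096Y(Y-1)\omega\big).
\]
The derivative of $h$ in $Y$ is $-\mu(Y-1)(4-Y)/2\le-0.44(Y-1)$. So both $h-0.096Y$ and $h_1=h-0.096Y(2-Y)$ decrease on $[1,\sqrt2]$. The first is still positive at $\sqrt2$. Therefore $Q\ge h_1\lambda\omega\min\{\omega,1\}\ge0$. Here $h_1\ge0.08$ for $Y\le1.2$, and $h_1\ge\frac1{16}$ for $Y\le\sqrt2$. We also use the tangent bounds
\[
\omega\ge4\lambda-1,\qquad \lambda\omega\ge8\lambda-4,\qquad \lambda\omega\ge15\lambda-9 .
\]

\emph{Case 2: $1<Y\le1.2$.} Here $B\le0.66$, $\mu\ge0.36$ and $Q\ge0.64(\lambda-\frac12)^+$. So $B\lambda-Q\le\max\{B/2,B-0.32\}\le K$.

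\emph{Case 3: $Y>1.2$.} Here $B\le0.86$ and $K=\mu\ge0.343$. Put $Q_0=\lambda\omega\min\{\omega,1\}/16$ and $\theta=0.86\lambda-0.343-Q_0$. It suffices to prove $\theta\delta-2Q_0\le\Gamma(\delta)$. This is clear if $\theta\le0$. Otherwise $\lambda>0.39$, and it suffices to show $\theta\le\min\{0.18,\ 0.6\sqrt{Q_0}\}$.

If $\lambda\le\frac12$, then $\theta<0.09$ and $0.6\sqrt{Q_0}=0.15\sqrt\lambda\,\omega\ge0.093(4\lambda-1)\ge0.86\lambda-0.343$. If $\lambda>\frac12$, then
\[
\theta\le\min\{0.36\lambda-0.093,\ 0.2195-0.0775\lambda\}<0.18 .
\]
Moreover $\omega\ge4\lambda^2$, so $0.6\sqrt{Q_0}\ge0.3\lambda^{3/2}\ge0.36\lambda-0.093$.

It remains to prove \eqref{far1}. Its left-hand side is $\lambda((B-\mu Y^2/2)\delta-\mu Y^2)$. We have $B-\mu Y^2/2\le\min\{0.6B,\frac34\mu Y^2\}$ and $\lambda\le\min\{1,1/Y\}$. For $Y\le\frac43$ the left-hand side is therefore at most $K\delta$. For $Y>\frac43$ it exceeds $K\delta=\mu\delta$ by at most $(\mu(\frac34Y-1)\delta-\mu Y)^+\le(0.022\delta-0.45)^+\le\Gamma(\delta)$.
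\end{proof}

\section{A rounding algorithm for partially served clients}

\subsection{The algorithm}

The input is a fractional solution, a nonempty set $S_0$ of open facilities, and a constant $\vt\le\frac12$ such that $1/\vt$ is an integer. Put
\begin{gather*}
n_0=n+|\cF|,\qquad H=2n_0\vt^{-6},\qquad \Lambda=(2r+3)n_0H,\\
\cQ_\ell=\{j\in\cX_\ell:0<q_j<1\},\qquad W_\ell=1/\vt+\sum_{j\in\cQ_\ell}q_j .
\end{gather*}
The algorithm maintains an open set $S$ and masses $y_i\ge0$. From them it computes a radius $R_i>0$ for each facility, and deletion fractions $\kappa_{is}$, by solving
\begin{equation}\label{list}
\kappa_{is}=\Big(1-\frac{d(i,s)}{R_i}\Big)^+,\qquad \sum_{s\in\cF}y_s\kappa_{is}+H\sum_{s\in S}\kappa_{is}=1 .
\end{equation}
The solution exists and is unique, since distances are positive, $S\ne\emptyset$ and $H>1$. The \emph{influence} $I_\ell(s)$ of $s$ on group $\ell$, and the multiplier $\psi_s$, are
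\[
I_\ell(s)=\sum_{j\in\cQ_\ell}\Big(\one[s\in F_j]+\sum_{i\in F_j}y_i\kappa_{is}\Big),\qquad \psi_s=\vt^{-6}\sum_{\ell=1}^r\frac{I_\ell(s)}{W_\ell}.
\]

\begin{algorithm}[h]
\caption{The rounding algorithm: Round$(y^*,\{F_j\},S_0,\vt)$}\label{round}
\begin{algorithmic}[1]
\STATE Set $S:=S_0$ and $y:=\sqrt2\,y^*$.
\FOR{$\Lambda\lceil\ln(2n/\vt)\rceil$ steps}
\STATE Compute $\kappa$ and $\psi$. Perform at most one of the following events, each with probability equal to its rate divided by $\Lambda$.
\STATE \quad\emph{Regular opening} of $s\in\cF$, at rate $y_s$: add $s$ to $S$, and set $y_i:=(1-\kappa_{is})y_i$ for all $i$.
\STATE \quad\emph{Echo} of $s\in S$, at rate $H$: set $y_i:=(1-\kappa_{is})y_i$ for all $i$.
\STATE \quad\emph{Extra opening} of $s\in\cF$, at rate $\psi_sy_s$: add $s$ to $S$.
\ENDFOR
\STATE Add each $i$ to $S$ independently with probability $1-\exp(-(\alpha-\sqrt2)y^*_i)$.\label{last}
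\RETURN $S$
\end{algorithmic}
\end{algorithm}

We say that a step lasts time $1/\Lambda$, and write $\int$ for $1/\Lambda$ times a sum over steps. The \emph{drift} of a quantity is $\Lambda$ times its conditional expected change in one step. By \eqref{list}, the drift of $y_i$ is $-y_i$. Consequently
\begin{equation}\label{decay}
\int\Ex y_i\le\sqrt2\,y^*_i,\qquad\text{and}\qquad \Ex\,y(F_j)\le\vt/n\ \text{ at the end of the loop}.
\end{equation}
Also $\sum_sy_sI_\ell(s)\le2\sum_{j\in\cQ_\ell}y(F_j)$. So both the total rate and the expected number of extra openings are at most $3r\vt^{-6}$. All rates together sum to at most $\Lambda-n_0^2$.

\begin{theorem}\label{rounding}
Suppose that $d(i,j)\le d_{\max}$ whenever $i\in F_j$. There are random weights $u_j\in[0,1]$, defined jointly with the output $S$ of Algorithm~\ref{round} and equal to $0$ when $q_j=0$, such that
\begin{itemize}
\item[{\rm(a)}] $\Ex\sum_{i\in S\setminus S_0}f_i\le\alpha\sum_if_iy^*_i+3r\vt^{-6}\max_if_i$;
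\item[{\rm(b)}] $\Ex[u_jd(j,S)]\le\alpha C_j+\vt d_{\max}/n$ for every $j$;
\item[{\rm(c)}] $\Ex[1-u_j]\le(1+\vt)(1-q_j)+\vt/n$ for every $j$;
\item[{\rm(d)}] $\Ex\big(\sum_{j\in\cX_\ell}(q_j-u_j)\big)^+\le20\sqrt\vt\,W_\ell$ for every $\ell$.
\end{itemize}
\end{theorem}

We describe the algorithm in exact arithmetic. In the bit model, we round the masses up to polynomially many bits after each step. The client records below only need the true masses to dominate the tracked ones, and the other estimates change by exponentially small amounts.

\subsection{The analysis}

Call a client \emph{heavy} if $q_j\ge\vt$, and \emph{light} otherwise. We attach a record to each client. The records exist only in the analysis.

Fix a heavy client $j$ and write $d_i=d(i,j)$. A \emph{waiting record} has tracked masses $0\le x_i\le y_i$, supported on $F_j$, with sum $Y$. It also has a backup measure $b$ on $S\cup\{\bot\}$ of total weight $c(Y)$. Its potential and its outlier weight are
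\[
\Phi=a(Y)\sum_ix_id_i+\sum_{s\in S}b(s)d_s,\qquad o=b(\bot).
\]
Initially $x_i=\sqrt2y_i^*$ on $F_j$, and $b$ is concentrated on $\bot$. A waiting record changes in three ways.

\begin{description}
\item[Hits.] A regular opening of $s$ is declared a hit with probability $x_s/y_s$. We then fix $d^\circ=d_s$ and $\eta=1/(1+Y)$, and multiply each $x_i$ by $1-\kappa_{is}$. The record becomes \emph{served}, with
\[
\Phi=d^\circ-\eta\sum_ix_i(d^\circ-d_i)^+,\qquad o=0 .
\]

\item[Misses.] Every other regular opening, and every echo, is a miss. A miss $e$ at facility $s$ has a rate $\nu_e$ and fractions $\kappa_{ie}=\kappa_{is}$. We ignore it unless $k_e=\sum_ix_i\kappa_{ie}>0$. Let $\sigma_e=(c(Y-k_e)-c(Y))/k_e$. For $i$ with $x_i>0$, put
\[
w_i=\sum_sx_s\kappa_{is},\qquad w_{ie}=\min\{w_i,\,1-c(Y)/\sigma_e\},\qquad \pi_{ie}=\frac{\nu_e\kappa_{ie}}{1-w_{ie}},
\]
where $0/0=0$. By \eqref{list} we have $\sum_e\nu_e\kappa_{ie}=1-w_i$, so $\sum_e\pi_{ie}\le1$.

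For each such $i$ we add an \emph{artificial miss} $e$ that deletes $x_i$ and nothing else. It has $\kappa_{ie}=1$ and $w_{ie}=1-c(Y)/\sigma_e$. Its weight $\pi_{ie}$ is chosen so that $\sum_e\pi_{ie}=1$, and its rate is $\nu_e=\pi_{ie}(1-w_{ie})\le1$. Artificial misses take place, one at a time, in steps in which the algorithm does nothing.

A miss multiplies each $x_i$ by $1-\kappa_{ie}$, so the weight of $b$ must grow by $\sum_ix_i\kappa_{ie}\sigma_e$. Put $N_{ie}=(1-w_{ie})\sigma_e-c(Y)\ge0$. For each $i$ we add weight $x_i\kappa_{ie}c(Y)/(1-w_{ie})$ as a multiple of the old measure $b$. We put the remaining weight $x_i\kappa_{ie}N_{ie}/(1-w_{ie})$ on $s$. Note that $N_{ie}=0$ if $e$ is artificial or $w_{ie}\ne w_i$.

\item[Extra openings.] If $s$ gets an extra opening and $x_s>0$, we set $x_i=0$ for all $i$ with $d_i\ge d_s$. The resulting increase of $c(Y)$ is put on $s$.
\end{description}

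In a served record, a regular opening of $s$ is again a hit with probability $x_s/y_s$. In that case we set $d^\circ:=\min\{d^\circ,d_s\}$ and $x:=0$. Other regular openings and echoes multiply each $x_i$ by $1-\kappa_{is}$.

\begin{lemma}\label{drift}
For every heavy client, $o$ is a martingale and $\Phi$ is a supermartingale.
\end{lemma}

For a heavy client let $\theta_j=q_j/(1-c(\sqrt2q_j))$ and $M_j=\theta_j(1-o)$. Since $c(\sqrt2q)=e^{-\sqrt2q}(1-q^2)\le1-q$, we have $\theta_j\le1$.

A light client $j$ receives weight $1/(\sqrt2(1+\psi_s))$ from each regular or extra opening of a facility $s\in F_j$. Let $U_j$ be the weight received so far, and let $M_j=U_j+y(F_j)/\sqrt2$. The drift of $U_j$ is $y(F_j)/\sqrt2$. So for both kinds of clients, $M_j$ is a martingale that starts at $q_j$.

\begin{lemma}\label{conc}
At the end of the loop, $\Ex\big|\sum_{j\in\cX_\ell}(M_j-q_j)\big|\le(16\vt+\sqrt{5\vt})W_\ell$ for every $\ell$.
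\end{lemma}

\begin{proof}[Proof of Lemma \ref{drift}]
For a served record let $G=\sum_ix_i(d^\circ-d_i)^+$. Hits contribute $-G+\eta G\sum_ix_i$ to the drift of $\Phi$, and the other events contribute at most $\eta G$. The sum is nonpositive, because $\eta(1+\sum_ix_i)\le1$.

Now take a waiting record with $Y>0$. We use the notation of Section~2.2, with $k=k_e$ for the miss under consideration.

An extra opening does not change $o$. To see that it does not increase $\Phi$, delete the masses continuously, the farthest first. Let $d$ be the distance of the mass being deleted, and let $\bar d\le d$ be the current mean distance. Per unit of deleted mass, $\Phi$ changes by at most
\[
-a(Y)(d-\bar d)-g'(Y)\bar d+|c'(Y)|\,d .
\]
This is nonpositive. Indeed, $a(Y)\ge(1-c)/Y\ge|c'(Y)|$ by convexity, and $g'(Y)=3|c'(Y)|-2t\ge|c'(Y)|$.

Hits occur at total rate $Y$ and remove the measure $b$. Misses add multiples of $b$ at total weight rate $\sum_ix_i\sum_e\pi_{ie}c=Yc$, that is, they add $Yb$. These two effects cancel, both in $o$ and in $\Phi$. So $o$ is a martingale. We bound the rest of the drift of $\Phi$ in four steps.

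\emph{Step 1: the drift as a sum over pairs.} Scale the distances so that $\sum_ix_id_i=Y$. Put $\delta_i=d_i-1$, so that $\sum_ix_i\delta_i=0$. Let
\[
\eta=\frac1{1+Y},\qquad G_i=\sum_sx_s(1-\kappa_{is})(d_s-d_i)^+ .
\]
Hits contribute $Y(1-g(Y))-\eta\sum_ix_iG_i$, and $1-g(Y)=3c-2t$. A miss changes $a(Y)\sum_ix_id_i$ by
\[
g(Y')-g(Y)-a(Y')\sum_ix_i\kappa_{ie}\delta_i=\sum_ix_i\kappa_{ie}\big(2t+k\zeta_0-3\sigma-a(Y')\delta_i\big).
\]
If the miss is at $s$ and $\kappa_{ie}>0$, then $d_s\le d_i+d(i,s)=d_i+(1-\kappa_{ie})R_i$. Hence the drift is at most
\begin{equation}\label{sum}
\sum_ix_i\sum_e\pi_{ie}v_{ie}-\eta\sum_ix_iG_i .
\end{equation}
Here, writing $w,\kappa,N,d,\delta,R$ for $w_{ie},\kappa_{ie},N_{ie},d_i,\delta_i,R_i$,
\[
v_{ie}=3c-2t+(1-w)\big(2t+k\zeta_0-3\sigma-a(Y')\delta\big)+N\big(d+(1-\kappa)R\big)+(a(Y)-2\mu)\delta .
\]
The last term was added for convenience, and it sums to zero.

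Put $\lambda=w/Y$, $\omega=\lambda/(1-\lambda)$, $A=1+d$ and $D=(1-\lambda)R$. We have $\lambda<1$, because $w\le1-c/\sigma$ and $c-(1-Y)\sigma=h-(1-Y)E>0$ by Lemma~\ref{basic}(ii). Write $N=N_0+(1-w)E$, where
\[
N_0=\mu-w(c+\mu)=\mu(1-\lambda)-\lambda h=\mu\big(1-\lambda(\chi+Y)\big).
\]
Then $N\omega-\lambda\mu=(1-w)J-Q$, with $Q$ as in Lemma~\ref{far}. Expanding gives the identity
\begin{equation}\label{ident}
v_{ie}=(1-w)k(\zeta_1d+\beta)+B\lambda\delta+A(N\omega-\lambda\mu)-(1+\omega)N\big(\kappa A+(1-\kappa)(A-D)\big).
\end{equation}
The triangle inequality gives $(1-\kappa_{is})R_i\le d(i,s)\le d_i+d_s$. Averaging with weights $x_s/Y$ shows that $D\le A$ whenever $w=w_i$. In particular, $D\le A$ whenever $N>0$.

\emph{Step 2: correlated deletions.} Fix a miss. The function $Z$ of Lemma~\ref{mult} is affine and nonnegative, and $\kappa_{ie}\kappa_{i'e}\le(\kappa_{ie}^2+\kappa_{i'e}^2)/2$. Therefore
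\[
k\sum_ix_i\kappa_{ie}Z(d_i)=\frac12\sum_{i,i'}x_ix_{i'}\kappa_{ie}\kappa_{i'e}\big(Z(d_i)+Z(d_{i'})\big)\le\sum_ix_i\kappa_{ie}^2\tilde Z(d_i).
\]
Since $\pi_{ie}(1-w_{ie})=\nu_e\kappa_{ie}$, the sum \eqref{sum} does not decrease when we replace $v_{ie}$ by
\[
\tilde v=v_{ie}-(1-w)\big(kZ(d)-\kappa\tilde Z(d)\big).
\]
With the other parameters fixed, $\tilde v$ is affine in $\kappa\in[0,1]$. So $\tilde v\le\max\{\tilde v_0,\tilde v_1\}$, where $\tilde v_0$ and $\tilde v_1$ are its values at $\kappa=0$ and $\kappa=1$. By \eqref{ident} and $k(\zeta_1d+\beta)\le kZ(d)-JA$,
\begin{align}
\tilde v_0&\le B\lambda\delta-AQ-(1+\omega)N(A-D),\label{v0}\\
\tilde v_1&\le B\lambda\delta-A(N+\lambda\mu)+(1-w)\big(\tilde Z(d)-JA\big)\nonumber\\
&\le B\lambda\delta-A\lambda\mu Y^2/2-\tfrac12(1-w)\chi\mu d\,\one[d\le1].\label{v1}
\end{align}
The last line uses Lemma~\ref{mult} and the identity $N+\lambda\mu-(1-w)(\mu+E)=\lambda\mu Y^2/2$. If $\delta>0$, Lemma~\ref{far} now gives $\tilde v\le K\delta+\Gamma(\delta)$.

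\emph{Step 3: near facilities.} Let $\lambda_i=w_i/Y$, which is less than $1$ since distances are positive. Put
\[
t_i=\frac{(\mu-w_i(c+\mu))^+}{Y(1-\lambda_i)}\le t\le\eta .
\]
We claim that $\tilde v\le K\delta+t_iG_i$ if $\delta\le0$. We first show that
\begin{equation}\label{gain}
t_iG_i\ge N_0^+\max\{-\delta-(A-D),\ -\delta-2d\lambda\}.
\end{equation}
This is trivial unless $N_0>0$, and then $w=w_i$. Since $d_s-d\ge(1-\kappa_{is})R-2d$, Jensen's inequality gives
\[
G_i\ge Y(1-\lambda)(D-2d)=Y(1-\lambda)\big(-\delta-(A-D)\big).
\]
If $\kappa_{is}>0$, then $d_s-d\le(1-\kappa_{is})R$. Hence also
\[
G_i\ge-Y\delta-R\sum_sx_s\kappa_{is}(1-\kappa_{is})\ge-Y\delta-Y\lambda D .
\]
Combining these two bounds with weights $\lambda$ and $1-\lambda$ gives $G_i\ge Y(1-\lambda)(-\delta-2d\lambda)$. This proves \eqref{gain}.

From \eqref{v0}, \eqref{gain} and $N\ge N_0^+$ we get $\tilde v_0-t_iG_i\le(B\lambda+N_0^+)\delta$. The same bound holds for $\tilde v_1$. This follows from \eqref{v1} and \eqref{gain}, because $A\ge2d$ and
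\[
\lambda(N_0-\mu Y^2/2)=\lambda\mu\big(\chi(1-\lambda)-w\big)\le\lambda(1-\lambda)\chi\mu(1-w)\le\tfrac14\chi\mu(1-w).
\]
Finally, $\chi+Y\le\frac32$ gives $B\lambda+N_0^+\ge B\lambda+\mu(1-\frac32\lambda)^+\ge K$. The claim follows.

\emph{Step 4: far facilities.} The terms $K\delta_i$ sum to zero. So by Steps 2 and 3, the drift is at most
\[
\sum_sx_s\Gamma(\delta_s^+)-\sum_ix_i(\eta-t_i)G_i .
\]
This is nonpositive if $Y\le1.2$. Let $Y>1.2$. Then $\eta-t_i\ge\eta-t\ge0.15$. Since $\lambda_i\le1/Y$, we also have
\[
(\eta-t_i)(1-\lambda_i)\ge\eta(1-\lambda_i)-t(1-Y\lambda_i)\ge\min\{\eta-t,\ \eta(Y-1)/Y\}\ge0.075 .
\]
Thus $R_i/(\eta-t_i)\le(1+d_i)/0.075$. Fix $s$ and $0\le\theta\le0.18$, and put $\xi_i=\theta/(Y(\eta-t_i))\le1$. As $1-\kappa_{is}\ge\min\{1,(d_s-d_i)/R_i\}$, we have
\[
(1-\kappa_{is})(d_s-d_i)^+\ge\xi_i(d_s-d_i)-\xi_i^2R_i/4 .
\]
Multiplying by $x_i(\eta-t_i)$ and summing over $i$ gives
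\[
\sum_ix_i(\eta-t_i)(1-\kappa_{is})(d_s-d_i)^+\ge\theta\delta_s-\frac{\theta^2}{0.15Y}\ge\theta\delta_s-\frac{\theta^2}{0.18}.
\]
So the left-hand side is at least $\Gamma(\delta_s^+)$. Summing with weights $x_s$ shows that the drift is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
Write $W=W_\ell$. If $q_j\in\{0,1\}$, then $M_j$ is constant, so only the clients of $\cQ_\ell$ matter. Let $\cB=\{s:I_\ell(s)>\vt W\}$ be the current set of \emph{big} facilities. They satisfy $\psi_s\ge\vt^{-5}$.

The value $M_j$ changes for three reasons:
\begin{itemize}
\item A hit on a waiting record changes it by at most $1$.
\item A light client gains at most $1/(1+\psi_s)$ from an opening of $s\in F_j$.
\item Deleting mass from $F_j$ changes it by at most the deleted mass, since $|c'|\le1$.
\end{itemize}
Split the increment of $\sum_jM_j$ in a step into two parts $X'$ and $X''$. The part $X'$ consists of the hits and deletions caused by a regular opening of a big facility, and $X''$ is the rest. The sum of the two parts has conditional mean zero. Therefore
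\begin{equation}\label{split}
\Ex\Big|\sum_j(M_j-q_j)\Big|\le2\sum_{\rm steps}\Ex|X'|+\Big(\sum_{\rm steps}\Ex|X''|^2\Big)^{1/2}.
\end{equation}

We always have $|X''|\le\vt W$. For a regular opening outside $\cB$, this is the definition of $\cB$. The light clients gain at most $I_\ell(s)/\psi_s\le\vt^6W$ from any opening. An echo has $\kappa_{is}\le1/H$, so it changes the sum by at most $1\le\vt W$. An artificial miss also changes it by at most $1$. For each client, gains, real deletions and artificial misses each contribute absolute change at rate at most $y(F_j)$. So $\sum\Ex|X''|\le3\sqrt2W$ by \eqref{decay}, and the last term of \eqref{split} is at most $\sqrt{5\vt}\,W$.

To bound $X'$, we show that extra openings use up a bounded resource. Each of the following two settings has a measure $L\le y$ on $\cF$, an order on $\cF$ by distance, and a non-increasing quantity $\Psi\in[0,\sqrt2]$.
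\begin{itemize}
\item For a heavy client $j$, let $L$ be its tracked masses while it is waiting, and $0$ afterwards. Order $\cF$ by distance from $j$, and let $\Psi=L(\cF)$.
\item For a facility $i$, let $L(s)=y_s\kappa_{is}$. Order $\cF$ by distance from $i$. Let $\hat R=d(i,S)/(1-1/H)$ and $\Psi=\min\{1,\sum_sy_s(1-d(i,s)/\hat R)^+\}$.
\end{itemize}
In both settings, an extra opening of $s$ with $L(s)>0$ lowers $\Psi$ by at least
\[
L(\{s':s'\text{ is at least as far as }s\})-\vt^6 .
\]
In the first setting this is our rule for extra openings. In the second, $R_i\le\hat R$ by \eqref{list}, so $\Psi\ge L(\cF)$ before the opening. After it,
\[
(1-d(i,s')/\hat R)^+\le(1-d(i,s')/d(i,s))^++1/H\quad\text{for all }s' .
\]
As $d(i,s)<R_i$, the new value of $\Psi$ is at most the $L$-mass strictly closer than $s$ plus $\sqrt2n_0/H$, and $\sqrt2n_0/H\le\vt^6$.

Each $s\in\cB$ gets extra openings at rate at least $\vt^{-5}L(s)$. So the drift of $\Psi$ is at most $-\vt^{-5}(L(\cB)^2/2-\sqrt2\vt^6)$. Up to time $1/\vt$ this gives $\int\Ex L(\cB)^2\le4\sqrt2\vt^5$. By the Cauchy--Schwarz inequality, $\int\Ex L(\cB)\le3\vt^2$ over the same period.

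There are at most $W/\vt$ heavy clients in $\cQ_\ell$. So up to time $1/\vt$, hits contribute at most $3\vt W$ to $\sum\Ex|X'|$, and deletions contribute at most $3\sqrt2\vt^2W$. After that time, hits and deletions contribute at most $2\sqrt2e^{-1/\vt}W\le2\vt W$ together. Thus $\sum\Ex|X'|\le8\vt W$, and \eqref{split} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounding}]
Part (a) follows from \eqref{decay}, line~\ref{last}, and the bound on the number of extra openings. We define the weights from the records at the end of the loop.

For a light client let $u_j=\min\{1,U_j\}$. By \eqref{decay}, it receives expected weight at most $y_s^*$ from $s$, which gives (b). Each weight received is at most $1$. So $(U_j-1)^+$ is at most the sum of the products of pairs of these weights. At any time, the expected weight still to come is at most $q_j$. Hence $\Ex(U_j-1)^+\le q_j^2$.

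For a heavy client let $u_j=\theta_j$ if its record is served, and $u_j=\theta_jb(S)$ if it is waiting. As $1-c(Y)\le Y$, we have $0\le M_j-u_j\le y(F_j)$. So for every client,
\[
u_j\le M_j,\qquad \Ex[M_j-u_j]\le q_j^2\,\one[q_j<\vt]+\vt/n .
\]
This proves (c). Together with Lemma~\ref{conc}, it also proves (d).

It remains to prove (b) for a heavy client. Let $Y_0=\sqrt2q_j$, and let $S'$ be the open set at the end of the loop. In both kinds of record, $u_jd(j,S')\le\theta_j\Phi+d_{\max}y(F_j)$. The initial potential is $g(Y_0)C_j/q_j$. So Lemma~\ref{drift} and \eqref{decay} give
\[
\Ex[u_jd(j,S')]\le\Big(1+\frac1{\varphi(Y_0)}\Big)C_j+\frac{\vt d_{\max}}n,\qquad\text{where }\varphi(x)=\frac{e^x-1}{x^2}+\frac12 .
\]
Let $\gamma=\alpha-\sqrt2<0.049$. Line~\ref{last} can be realized by independent Poisson clocks of rates $y_i^*$, run for time $\gamma$. With probability $1-e^{-\gamma q_j}$ a clock in $F_j$ rings, and the first one to ring has mean distance $C_j/q_j$. Since $\Ex u_j\le q_j$, we obtain
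\[
\Ex[u_jd(j,S)]\le\Big(1+\frac{e^{-\gamma q_j}}{\varphi(Y_0)}\Big)C_j+\frac{\vt d_{\max}}n .
\]
The function $\varphi$ is convex, with $\varphi(\sqrt2)=e^{\sqrt2}/2$ and $\sqrt2\varphi'(\sqrt2)<-0.099\varphi(\sqrt2)$. Hence
\[
\varphi(Y_0)\ge\varphi(\sqrt2)\big(1+0.099(1-q_j)\big)\ge\varphi(\sqrt2)e^{\gamma(1-q_j)} .
\]
The coefficient of $C_j$ is therefore at most $1+2e^{-\alpha}=\alpha$.
\end{proof}

\section{Approximation algorithm for robust facility location}

\subsection{The algorithm}

Assume that $\veps$ is small. Choose $\vt$ such that $1/\vt$ is an integer and $40r\sqrt\vt\le\veps^2$. Put
\[
L_0=r(1+1/\vt),\qquad L_1=(3r\vt^{-6}+2L_0)/\veps .
\]
To \emph{evaluate} a set $S$ means to compute the best feasible outlier set for it in the original instance. Dynamic programming over the $r$ outlier counts does this in time $n^{O(r)}$.

The relaxation \eqref{lp} has an unbounded integrality gap. As in \cite{ckmn}, we remove the gap by guessing the most expensive parts of an optimal solution.

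\begin{algorithm}[h]
\caption{The algorithm for robust facility location}\label{outer}
\begin{algorithmic}[1]
\STATE Evaluate $\emptyset$, $\cF$, and the set of facilities of cost zero.
\FOR{each power $U$ of $1+\veps$ in the range of possible positive costs, each nonempty $S_0\subseteq\cF$ with $|S_0|\le L_1+1$, and each $\cX_0\subseteq\cX$ with $|\cX_0|\le L_1$}
\STATE Put $\Delta=U/L_1$. Serve $\cX_0$ from $S_0$, remove these clients, and lower the $m_\ell$ accordingly.
\STATE Set the costs in $S_0$ to $0$, delete the facilities of cost above $\Delta$, and cap the penalties at $2U$.
\STATE Solve \eqref{lp} with $x_{ij}=0$ whenever $d(i,j)>\Delta$. Skip this guess if it is infeasible.
\STATE Multiply each $x_{ij}$ by $\min\{1+\veps,1/q_j\}$, and replace each $y_i$ by $\min\{1,(1+\veps)y_i\}$.\label{scale}
\STATE Split the facilities, add $\vt\Delta/n$ to all distances, and run Algorithm~\ref{round} to obtain $S$.
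\STATE Evaluate $S\cup S_1$ for every $S_1\subseteq\cF$ with $|S_1|\le L_0$.
\ENDFOR
\RETURN the best feasible solution found.
\end{algorithmic}
\end{algorithm}

\subsection{The analysis}

\begin{proof}[Proof of Theorem \ref{main}]
Algorithm~\ref{outer} runs in polynomial time and returns a feasible solution. Its first line is optimal if ${\rm OPT}=0$ or if an optimal solution opens nothing. Otherwise fix an optimal solution, and consider the following guess:
\begin{itemize}
\item ${\rm OPT}\le U\le(1+\veps){\rm OPT}$;
\item $\cX_0$ consists of the clients served at distance more than $\Delta$;
\item $S_0$ consists of the facilities serving $\cX_0$, the open facilities of cost more than $\Delta$, and one arbitrary open facility.
\end{itemize}
For this guess the relaxation is feasible. Its value plus the cost of the guessed part is at most ${\rm OPT}$. We use the capped penalties below. This is harmless, since a solution of capped cost less than $2U$ pays no capped penalty.

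From now on, $q_j$ denotes the value after line~\ref{scale}. That line lowers no $q_j$, and it multiplies $q_j$ by $1+\veps$ for each $j\in\cQ_\ell$. Hence
\[
\sum_{j\in\cX_\ell}q_j\ge m_\ell+\frac\veps2\Big(W_\ell-\frac1\vt\Big).
\]
By Theorem~\ref{rounding}(d) and Markov's inequality, with probability at least $1-40r\sqrt\vt/\veps\ge1-\veps$ we have
\begin{equation}\label{cover}
\sum_{j\in\cX_\ell}u_j\ge m_\ell-1/\vt\qquad\text{for all }\ell .
\end{equation}
Let $\cal C$ be the cost of the guessed part plus
\[
\sum_{i\in S\setminus S_0}f_i+\sum_{j\notin\cX_0}\big(u_jd(j,S)+(1-u_j)p_j\big).
\]
We have $3r\vt^{-6}\Delta\le\veps U$, $d_{\max}\le2\Delta$ and $p_j\le2U$. So Theorem~\ref{rounding}(a)--(c) gives $\Ex\,{\cal C}\le(\alpha+O(\veps)){\rm OPT}$. Apply Markov's inequality to ${\cal C}$ at $(1+3\veps)$ times this bound. It follows that, with probability at least $\veps$, both \eqref{cover} and ${\cal C}\le(\alpha+O(\veps)){\rm OPT}$ hold.

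Fix such an outcome. With $S$ fixed, minimize $\cal C$ over all weights $u_j\in[0,1]$ that satisfy \eqref{cover} and vanish when $q_j=0$. There are only $r$ other constraints besides these bounds, so an optimal vertex has at most $r$ fractional coordinates. Round them up.

Each group now lacks at most $1/\vt$ served clients, and it contains at least $m_\ell$ clients with $q_j>0$. Serve enough of them to meet all budgets. In total we have changed at most $L_0$ clients. Each of them has a facility of cost at most $\Delta$ within distance $\Delta$. Let $S_1$ consist of these facilities. The cost rises by at most $2L_0\Delta\le\veps U$, and the algorithm evaluates $S\cup S_1$.

So with probability at least $\veps$, the output costs at most $(\alpha+O(\veps)){\rm OPT}$. Taking the best of $O(n/\veps)$ independent runs and rescaling $\veps$ proves the theorem.
\end{proof}

\section{Conclusions}

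Facility location with outliers has the same approximation threshold as ordinary facility location. This remains true with penalties and with any fixed number of outlier budgets. The proof tracks the outlier weight of each client as a martingale, separately from its connection cost. It then uses a constant expected number of extra openings to make the sum of these martingales concentrate.

We have not derandomized the algorithm, removed the $\veps$, or made the exponent of the running time independent of $\veps$. For ordinary FLP all three are possible \cite{hmm}, and it is natural to ask for the same with outliers.

\end{document}
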